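\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}_2}
\newcommand{\tS}{\widetilde{S}}

\title{Sequential Change-point Detection for Binomial Time Series\\ with an Exact Wiener Null Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Binomial AR process can be monitored by accumulating its scores at a parameter estimated from $m$ initial observations. Liu and Andrews showed that, if no change occurs, the resulting test statistic converges to a functional of Wiener processes as $m\to\infty$. In this paper, we turn that limit into an identity. We construct a randomized online modification of the score process that has exactly the limiting Gaussian law for every $m$, every parameter and every covariate distribution, over an unlimited horizon. On a close-end horizon, the modification moves the score process, whose size is $m^{1/2}$, by at most $m^{1/6}$ times a power of $\log m$, outside an event of superpolynomially small probability. For almost every parameter, no online construction can lower the exponent $1/6$, even if it knows the parameter. The resulting test has exact level, keeps the local power of the original test, and detects a fixed change within $O(\sqrt m)$ observations.
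\end{abstract}

\section{Introduction}
A sequential change-point procedure fits a model to an initial sample and then checks each new observation against the fit. Its threshold is meant to keep the probability of a false alarm at a chosen level $\alpha$. For time series, this probability depends on unknown parameters, and the threshold is usually taken from a limit theorem.

Liu and Andrews \cite{LA} follow this approach for the Binomial AR(1) model with exogenous variables. Let $S(m,k)$ be the sum of the first $k$ new scores, evaluated at the estimate from $m$ initial observations, and let $\omega(m,k)=m^{-1/2}\rho(k/m)$ be a weight. Their main result (Theorem 5.1 in \cite{LA}) states that, for fixed $N<\infty$ and a positive definite matrix $\bm A$,
\begin{equation}\label{eq:LA}
\sup_{1\le k\le Nm}\omega^2(m,k)\,|\bm A^{1/2}S(m,k)|^2\ \overset{\mathcal D}{\longrightarrow}\ \sup_{0<s\le N}\rho^2(s)\,\big|\bm A^{1/2}\Sigma^{1/2}\big(B_1(s)-sB_2(1)\big)\big|^2 .
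\end{equation}
Here $\Sigma$ is the information matrix and $B_1,B_2$ are independent standard Wiener processes. The limit gives no guarantee for a given $m$. For example, Table 3 of \cite{LA} reports a false alarm rate of $0.126$ at nominal level $0.05$ for $m=100$.

In this work, we ask how much the score process must be altered, using only the data available at each time, for its distribution to equal the limit exactly. The answer is $m^{1/6}$, up to logarithms. We construct a process $\tS$ with exactly the limiting law (Theorem \ref{thm:exact}), prove that it stays this close to the standardized scores (Theorem \ref{thm:close}), and prove a matching lower bound (Theorem \ref{thm:lower}). The limit (\ref{eq:LA}) follows as a corollary, for every autoregressive order and also for $N=\infty$.

The contribution is theoretical. The construction uses external randomization and optimal transport maps, and we make no claim about its computational cost or its power in small samples.

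Section \ref{sec:lit} reviews earlier work. Section \ref{sec:model} presents the model and the estimators, and Section \ref{sec:scheme} defines the detector. The results under the null hypothesis are in Section \ref{sec:null}, and the power analysis is in Section \ref{sec:power}. All proofs are in the Appendix.

\section{Literature Review}\label{sec:lit}
Monitoring after a training sample was formulated by Chu et al.\ \cite{CSW}, and the usual weights are due to Horv\'ath et al.\ \cite{HHKS}. Kirch and Tadjuidje Kamgaing \cite{KT} treat general estimating functions, and \cite{LA} builds on their scheme. Open-end results for further detectors are given by Kirch and Weber \cite{KW} and G\"osmann et al.\ \cite{GKD}, and for count series by Diop and Kengne \cite{DK}. Bastian and Kutta \cite{BK} obtain logarithmic delays for mean changes with a multiscale detector. All these procedures are calibrated asymptotically, as are the bootstrap tests in \cite{Kirch,HK}. Corrected diffusion approximations \cite{Siegmund,Fuh,GM} reduce the error of a Wiener approximation without removing it.

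Finite-sample guarantees come from a different literature. The recursive residuals of Brown et al.\ \cite{BDE} are exactly Gaussian when the regression errors are Gaussian. O'Reilly and Quesenberry \cite{OQ} obtain independent uniform variables by conditioning successively on sufficient statistics. The same principle underlies the online compression models of Vovk et al.\ \cite{VGS}, which include Markov chains. Recent conformal martingales \cite{BR} and e-detectors \cite{SR} bound false alarms in finite samples, and \cite{SR} includes a two-state Markov example. These methods use their own detectors and thresholds, and do not produce the Wiener process in (\ref{eq:LA}).

Our question is also one of strong approximation. Skorokhod embedding couples $m$ steps of a random walk to a Wiener process with an error of about $m^{1/4}$ \cite{Strassen,Kiefer}. The construction of Koml\'os et al.\ \cite{KMT} has error $O(\log m)$, but it looks into the future. Both require the law of the steps. The coupling we need must be computed online without that law. We are not aware of an earlier coupling of this kind, or of the exponent $1/6$ for online couplings.

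Several ingredients are borrowed. The conditioning argument is that of \cite{OQ,VGS}, and the exchangeability of the cycles of a Markov chain is classical \cite{DF}. Optimal transport is used as a multivariate quantile transform, as in \cite{CGHH}. The joining of stopped Wiener paths comes from Skorokhod embedding. We also use Nummelin's splitting \cite{Nummelin} and a monotonicity argument for transport maps of the kind in \cite{CF}. We add two devices: smoothing noise that is recycled, so that it does not accumulate, and a feedback rule that keeps the Skorokhod clocks close to calendar time.

\section{Binomial autoregressive model based on GLM}\label{sec:model}
We observe counts $X_t\in\{0,\dots,n\}$ and covariates $W_t\in\R^l$, where $l\ge0$. Fix an order $p\ge1$, put $d=1+p+l$, and write
\[
Y_t=(X_t,\dots,X_{t-p+1}),\qquad Z_{t-1}=(1,Y_{t-1},W_t)^T\in\R^d .
\]
The initial state $Y_0$ is observed and has an arbitrary law. We use two versions of the null hypothesis.

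\begin{assumption}\label{A1}
The $W_t$ are identically distributed, and each is independent of everything observed before time $t$. Given the past and $W_t$, the count $X_t$ has a law $q(\cdot\,|\,Y_{t-1},W_t)$, where $q$ does not depend on $t$.
\end{assumption}

\begin{assumption}\label{A2}
In addition, this law is $\mathrm{Bin}(n,\pi_t(\beta_0))$, where $\pi_t(\beta)=1/(1+e^{-\beta^TZ_{t-1}})$. The parameter $\beta_0$ is interior to a given compact convex set $\Theta$. The vector $W_t$ is bounded and has a nonsingular covariance matrix.
\end{assumption}

For $p=1$, Assumption \ref{A2} is the model of \cite{LA}, with the identifiability condition on $W_t$ made explicit. We do not assume that the law of $W_t$ is known.

\subsection{Properties of Binomial AR($p$)}
Let $L=\lceil m^{1/3}\rceil$, and call the first $L$ observations the \emph{pilot}. Fix a state $y_*$, and let $\sigma_0<\sigma_1<\cdots$ be the times $t\ge L$ at which $Y_t=y_*$. The $i$th \emph{cycle} is the string of pairs $(W_t,X_t)$ with $\sigma_{i-1}<t\le\sigma_i$, and $\ell_i$ is its length. Let $\nu_t$ be the number of cycles completed by time $t$.

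For $t\ge L$, the \emph{summary} $\cS_t$ is the record up to time $t$ with the order of the completed cycles erased. It consists of the initial segment up to time $\min(\sigma_0,t)$, the multiset of completed cycles, and the unfinished cycle. Note that $\cS_{t+1}$ is a function of $\cS_t$ and $(W_{t+1},X_{t+1})$.

\begin{lemma}\label{lem:cycles}
Under Assumption \ref{A1}, given $\cS_t$ and all observations after time $t$, the $\nu_t$ completed cycles are in uniformly random order.
\end{lemma}
The proof is given in Section \ref{app:cycles}.

\subsection{Parameter estimation}
The score and the information of one observation are
\[
G_t(\beta)=Z_{t-1}(X_t-n\pi_t(\beta)),\qquad H_t(\beta)=n\pi_t(\beta)(1-\pi_t(\beta))Z_{t-1}Z_{t-1}^T .
\]
Let $\hat\beta_t$ be the maximizer over $\Theta$ of the partial likelihood of the first $t$ observations, taking the one of least norm if there are several. Let $\hat\Sigma_t=t^{-1}\sum_{s\le t}H_s(\hat\beta_t)$, replaced by $I$ if it is singular. Both are functions of $\cS_t$. The monitored process of \cite{LA} is
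\[
S(m,k)=\sum_{t=m+1}^{m+k}G_t(\hat\beta_m).
\]

Under Assumption \ref{A2}, $Y_t$ is a finite Markov chain with positive $p$-step transition probabilities, and the stationary mean $\Sigma$ of $H_t(\beta_0)$ is positive definite. Put
\[
M_t=\Sigma^{-1/2}\sum_{s\le t}G_s(\beta_0),\qquad y_i=M_{\sigma_i}-M_{\sigma_{i-1}},\qquad \mu=\E\ell_1 .
\]
The process $M_t$ is a martingale with bounded increments. The pairs $(y_i,\ell_i)$ are i.i.d.\ with exponential tails, and optional stopping gives $\E y_1=0$ and $\E y_1y_1^T=\mu I$. The skewness of the scores enters through the cubic form
\begin{equation}\label{eq:K}
\cK(z)=\mu^{-1}\big\{\E(z\cdot y_1)^3-3(z\cdot z)\,\E(\ell_1\,z\cdot y_1)\big\}.
\end{equation}
We estimate it from the pilot alone. Let $\hat\cK$ be (\ref{eq:K}) with all expectations replaced by averages over the excursions from $y_*$ contained in the pilot, using the scores $\hat\Sigma_L^{-1/2}G_s(\hat\beta_L)$. If there is no such excursion, let $\hat\cK=0$.

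Throughout, $C$ and $c_0$ denote large and small positive constants that do not depend on $m$, and $\Pi$ denotes a quantity $C(\log m)^C$. All three may change from line to line. A quantity is \emph{negligible} if it is $O(m^{-K})$ for every $K$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

\begin{lemma}\label{lem:est}
Under Assumption \ref{A2}, the following hold simultaneously w.o.p.
\begin{itemize}
\item[(a)] For all $t\ge L$, $|M_t|\le\sqrt t\log t$ and $|\hat\beta_t-\beta_0|+\|\hat\Sigma_t-\Sigma\|\le Ct^{-1/2}\log t$. For $s<t\le3m^2$, $|M_t-M_s|\le\sqrt{t-s}\,\log m$.
\item[(b)] For all $k\ge1$, $\ \big|\hat\Sigma_m^{-1/2}S(m,k)-M_{m+k}+(1+k/m)M_m\big|\le\Pi\,(1+k/m)$.
\item[(c)] Every waiting time for $y_*$ that starts before time $3m^2$ is at most $\log^2m$. For $m\le t\le3m^2$, $|\mu\nu_t/t-1|\le\Pi m^{-1/2}$, and the averages of $\ell_i$, $y_i$, $\ell_iy_i$, $y_i^{\otimes2}$, $y_i^{\otimes3}$ over $i\le\nu_t$ are within $\Pi m^{-1/2}$ of their expectations.
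\item[(d)] The coefficients of $\hat\cK-\cK$ are at most $\Pi L^{-1/2}$ in absolute value.
\end{itemize}
\end{lemma}
The proof is given in Section \ref{app:est}.

\section{Sequential change-point detection for the Binomial AR($p$) model}\label{sec:scheme}
The detector is built in two stages. The first converts each block of $L$ new observations into short Wiener paths. The second joins these paths. Put
\[
\varepsilon=L^{-1/2},\qquad \delta=1/\log(m+2),\qquad t_j=m+jL .
\]
All external randomization is independent of the data.

\subsection{The reference distribution}
Fix $u_1,\dots,u_R\in\R^d$ such that $\sum_au_au_a^T=I$ and the polynomials $(u_a\cdot z)^3$ span all cubic forms. To obtain such vectors, take any finite family whose cubes span, and normalize it by a linear map. Using a fixed linear rule, write $\hat\cK(z)=\sum_a\hat\kappa_a(u_a\cdot z)^3$.

Let $b^1,\dots,b^R$ be independent real Wiener processes on $[0,5/4]$, and let $\zeta\sim N(0,I_d)$ be independent of them. We call the law of $(b^1,\dots,b^R,\zeta)$ the \emph{nominal law}. Define
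\begin{equation}\label{eq:ref}
\tau^a=1+\mathrm{clip}\big(\tfrac23\varepsilon\hat\kappa_a\,b^a(\tfrac12)\big),\qquad \xi=\sum_au_a\,b^a(\tau^a),
\end{equation}
where clip is the projection onto $[-\delta/4,\delta/4]$. Given the pilot, $\tau^a\in[3/4,5/4]$ is a stopping time of $b^a$ with mean one, so $\xi$ has mean $0$ and covariance $I$. The stopping times are chosen to give $\xi$ the skewness of a block of scores. Let $g$ be the density of $\xi+\delta\zeta$ given the pilot.

\subsection{From blocks to Wiener paths}
At time $t_j$, compute the sum of $\hat\Sigma_{t_j}^{-1/2}G_s(\hat\beta_{t_j})$ over each completed cycle. Center these $\nu_{t_j}$ vectors by subtracting their average, and call the results $\hat y_i$. The statistic of block $j$ is
\[
Q_j=\varepsilon\sum_{\nu_{t_{j-1}}<i\le\nu_{t_j}}\hat y_i .
\]
It is a function of $\cS_{t_{j-1}}$ and the observations in $(t_{j-1},t_j]$. By Lemma \ref{lem:cycles}, its conditional law given $\cS_{t_j}$ is known: one recomputes $Q_j$ for every order of the cycles. Let $f_j$ be the density of this law convolved with $N(0,\delta^2I)$.

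By Brenier's theorem \cite{Brenier}, there is an a.e.\ unique gradient $T_j$ of a convex function that maps $f_j$ to $g$. It attains the quadratic Wasserstein distance $\cW(f_j,g)$. It can be chosen measurably in $\cS_{t_j}$ \cite[Corollary 5.22]{Villani}.

Start with an external $\zeta_0\sim N(0,I_d)$. At time $t_j$, $j\ge1$, carry out the following step.
\begin{enumerate}
\item Set $x_j=Q_j+\delta\zeta_{j-1}$ and $s_j=T_j(x_j)$.
\item Draw $(b_j^1,\dots,b_j^R,\zeta_j)$ from the nominal law conditioned on $\xi+\delta\zeta=s_j$.
\end{enumerate}
Define $\tau_j^a$ and $\xi_j$ from these paths by (\ref{eq:ref}), so that $s_j=\xi_j+\delta\zeta_j$. The noise $\delta\zeta_j$ removed at step $j$ is added back at step $j+1$, and therefore cancels in partial sums.

\subsection{The detector}
For each $a$, we build a path $B^a$ on $[0,\infty)$. It begins with an external Wiener path of duration $2+1/\delta$. We then append, for $j=1,2,\dots$, the increments of the path
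\[
s\mapsto\sqrt{\lambda_j^a}\;b_j^a(s/\lambda_j^a),\qquad 0\le s\le\lambda_j^a\tau_j^a .
\]
The scale factors respond to the clock error $o_j^a=\sum_{i\le j}(\lambda_i^a\tau_i^a-1)$. With $\eta=1/(L+2\delta^{-2})$, they are
\begin{equation}\label{eq:clock}
\lambda_j^a=\begin{cases}1-\eta\,o_{j-1}^a,&|o_{j-1}^a|\le1/\delta,\\ 1-\tfrac{\delta}{2}\operatorname{sign}(o_{j-1}^a),&|o_{j-1}^a|>1/\delta.\end{cases}
\end{equation}
In both cases $|\lambda_j^a-1|\le\delta/2$ and $|\lambda_j^a\tau_j^a-1|<1$. In the second case the clock error moves toward zero. Hence $|o_j^a|\le1+1/\delta$ surely, and the $j$th piece ends at a time in $[j+1,\ j+3+2/\delta]$.

Finally, for real $x\ge0$, set
\begin{equation}\label{eq:St}
B(x)=\sqrt L\sum_au_aB^a(x/L),\qquad \tS(m,x)=(m+x)\int_0^x\frac{dB(x')}{m+x'},
\end{equation}
where the integral is defined by parts. At time $t_j$, each $B^a$ is known on $[0,j+1]$. So $\tS$ is \emph{online}: its values for $x\le k$ are determined by the first $m+k$ observations and the external randomization.

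Given a weight $\rho$, a horizon $N\le\infty$ and a threshold $c$, we raise an alarm at the first $k$ such that
\begin{equation}\label{eq:test}
\omega^2(m,x)\,|\tS(m,x)|^2>c\quad\text{for some }0<x\le\min(k,Nm).
\end{equation}

\section{Regularity conditions and the results under the null hypothesis}\label{sec:null}
Let $\cG_j$ be the $\sigma$-field generated by $\cS_{t_j}$, the observations after time $t_j$, and the external variables of the steps after step $j$. These $\sigma$-fields decrease in $j$.

\begin{lemma}\label{lem:indep}
Under Assumption \ref{A1}, for each $j\ge0$, the paths $b_i^a$ ($i\le j$, $a\le R$) are Wiener processes and $\zeta_j\sim N(0,I_d)$. These objects and $\cG_j$ are mutually independent.
\end{lemma}

\begin{theorem}\label{thm:exact}
Under Assumption \ref{A1}, for every $m\ge1$,
\[
\big\{m^{-1/2}\tS(m,ms)\big\}_{s\ge0}\ \overset{\mathcal D}{=}\ \big\{B_1(s)-sB_2(1)\big\}_{s\ge0},
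\]
where $B_1,B_2$ are independent standard $d$-dimensional Wiener processes. In particular, for every continuous $\rho$ on $(0,\infty)$, every $N\le\infty$ and every $c$,
\[
P\Big(\sup_{0<x\le Nm}\omega^2(m,x)|\tS(m,x)|^2\le c\Big)=P\Big(\sup_{0<s\le N}\rho^2(s)|B_1(s)-sB_2(1)|^2\le c\Big).
\]
\end{theorem}
Both results are proved in Section \ref{app:exact}. The right side is the limit in (\ref{eq:LA}) for $\bm A=\Sigma^{-1}$, so the usual asymptotic thresholds are exact for the test (\ref{eq:test}). Only Assumption \ref{A1} is used. The level therefore stays exact under overdispersion, a wrong link function, or covariates without moments.

An exact law alone could be achieved by ignoring the data. The main point is that $\tS$ also tracks the scores. Call $\cS_t$ \emph{regular} if the bounds of Lemma \ref{lem:est} hold for the following functions of $\cS_t$: the estimates $\hat\beta_t$, $\hat\Sigma_t$ and $\hat\cK$, the count $\nu_t$, the cycle averages, and the lengths of the completed and unfinished cycles. Write $\bar y_\nu$ for the average of $y_1,\dots,y_\nu$, with $\bar y_0=0$, and put
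\[
Q_j^0=\frac{\varepsilon\,t_j}{\mu}\big(\bar y_{\nu_{t_j}}-\bar y_{\nu_{t_{j-1}}}\big).
\]

\begin{lemma}\label{lem:block}
Under Assumption \ref{A2}, let $m$ be large, let $t_j\le3m^2$, and let $\cS_{t_j}$ be regular. Then:
\begin{itemize}
\item[(a)] $\E(Q_j^0\,|\,\cG_j)=0$ and $\E(|Q_j^0-Q_j|^2\,|\,\cG_j)\le\Pi\varepsilon^4$.
\item[(b)] $\cW(f_j,g)\le\Pi\varepsilon^2$.
\item[(c)] For $|s|\le1/\delta$, the nominal conditional density of $\zeta$ given $\xi+\delta\zeta=s$ is at least $c_0$ on the unit ball. This part uses only the bound on $\hat\cK$.
\end{itemize}
\end{lemma}
The proof is given in Section \ref{app:block}.

\begin{theorem}\label{thm:close}
Under Assumption \ref{A2}, there is a constant $C$ such that, w.o.p.,
\[
\big|\tS(m,k)-\hat\Sigma_m^{-1/2}S(m,k)\big|\le C(\log m)^C\,m^{1/6}\Big(1+\frac km\Big)\qquad\text{for all }k\ge1 .
\]
\end{theorem}
The proof is given in Section \ref{app:close}. The exponent comes from a balance. Waiting for a block to end costs about $\sqrt L$. Each of the $m/L$ blocks leaves a centered error of about $L^{-1/2}$, and these errors add up to $\sqrt m/L$. The two costs agree when $L=m^{1/3}$.

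\begin{assumption}\label{A3}
The function $\rho$ is continuous on $(0,\infty)$, and $|\rho(s)|\le Cs^{-\gamma}(1+s)^{\gamma-1}$ for some $0\le\gamma<1/2$.
\end{assumption}
This covers all functions $\rho$ allowed in \cite{LA}.

\begin{corollary}\label{cor}
Under Assumptions \ref{A2} and \ref{A3}, w.o.p.,
\[
\sup_{k\ge1}|\omega(m,k)|\,\big|\tS(m,k)-\hat\Sigma_m^{-1/2}S(m,k)\big|\le\Pi\,m^{-(1-2\gamma)/3}.
\]
Consequently, (\ref{eq:LA}) holds for every $p\ge1$ and every $N\le\infty$.
\end{corollary}
The proof is given in Section \ref{app:cor}. The last result of this section shows that the exponent in Theorem \ref{thm:close} is the best possible.

\begin{theorem}\label{thm:lower}
Under Assumption \ref{A2}, the limit $\kappa(\theta)=\lim_{t\to\infty}t^{-1}\E(\theta\cdot M_t)^3$ exists. For each $n$, $p$ and covariate law, it is nonzero for some $\theta$, except when $\beta_0$ lies in a Lebesgue null set.

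Suppose that it is nonzero for some $\theta$, and fix $0<N<\infty$. There is $c_1>0$ such that the following holds for all large $m$. Let $S'$ be any online process, possibly depending on $\beta_0$ and the covariate law, such that $\{S'(k)\}_{k\le Nm}$ has the law of $\{\tS(m,k)\}_{k\le Nm}$. Then
\[
P\Big(\max_{k\le Nm}\big|S'(k)-\hat\Sigma_m^{-1/2}S(m,k)\big|>c_1m^{1/6}\Big)>m^{-2}.
\]
\end{theorem}
The proof is given in Section \ref{app:lower}.

\section{Power analysis of the hypothesis test}\label{sec:power}
We now show that the exact test keeps the local power of the original test and is consistent against fixed changes.

\begin{assumption}\label{A4}
Assumption \ref{A2} holds, except that the parameter equals $\beta_1\ne\beta_0$ at all times after $m+k^*$.
\end{assumption}

\begin{theorem}\label{thm:power}
Let Assumptions \ref{A3} and \ref{A4} hold.
\begin{itemize}
\item[(a)] Let $N<\infty$ and $|\beta_1-\beta_0|=O(m^{-1/2})$, with $k^*\ge0$ arbitrary. Then the bounds of Theorem \ref{thm:close} and Corollary \ref{cor} still hold w.o.p.\ for $k\le Nm$. The supremum of the statistic in (\ref{eq:test}) differs by $o_P(1)$ from the left side of (\ref{eq:LA}) with $\bm A=\hat\Sigma_m^{-1}$.
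\item[(b)] Let $\beta_1$ be fixed and $k^*=\lfloor\vartheta m\rfloor$, where $0<\vartheta<N\le\infty$ and $\rho(\vartheta)\ne0$. For every threshold $c$, there is a constant $K$ such that the test (\ref{eq:test}) raises an alarm at some $k\le k^*+K\sqrt m$ with probability tending to one.
\end{itemize}
\end{theorem}
The proof is given in Section \ref{app:power}. Part (b) gives power one, as Theorem 6.1 of \cite{LA} does for the original test, and adds a bound on the delay. The order $\sqrt m$ is the time that the linear drift of $S(m,k)$ needs to reach its own boundary.

\section{Appendix}
Except in Sections \ref{app:cycles} and \ref{app:exact}, $m$ is taken large. Besides the inequalities of Azuma and Bernstein, we use three published bounds.
\begin{itemize}
\item Freedman \cite{Freedman}: a real martingale started at zero, with increments bounded by $h$ and total conditional variance at most $v$, exceeds $x$ with probability at most $\exp\{-x^2/(2v+2hx)\}$.
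\item Talagrand \cite{Talagrand}: if $\phi$ is the $N(0,\sigma^2I)$ density, then $\cW^2(f,\phi)\le2\sigma^2\int f\log(f/\phi)$. The integral is at most $\int(f-\phi)^2/\phi$.
\item \cite[Theorem 6.15]{Villani}: for probability densities, $\cW^2(f,f')\le2\int|x|^2|f-f'|\,dx$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:cycles}}\label{app:cycles}
Given $Y_0$, the first $t$ pairs $(W_s,X_s)$ have density $\prod_{s\le t}q(X_s\,|\,Y_{s-1},W_s)$ with respect to the $t$-fold product of the law of $W_1$ and counting measure. On the event $\{\nu_t=\nu\}$, each permutation of the $\nu$ cycles is a bijection of records. For a fixed string of counts it permutes coordinates, so it preserves the product measure. Every cycle starts from $y_*$ and ends there, so the permutation also preserves the multiset of triples $(Y_{s-1},W_s,X_s)$, and hence the density. The order is therefore uniform given $\cS_t$. The later observations depend on the record only through $Y_t$, which is a function of $\cS_t$. \qed

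\subsection{Proof of Lemma \ref{lem:est}}\label{app:est}
Take a bounded function of $(Y_{s-1},W_s,X_s)$ with stationary mean zero. By the Poisson equation of the finite chain $Y$, its partial sums equal a martingale with bounded increments plus a bounded term. Azuma's inequality and a union bound give the bounds on $M$ in (a). They also give $\|\sum_{s\le t}(H_s(\beta_0)-\Sigma)\|\le\sqrt t\log t$ for all $t\ge L$, w.o.p.

The log partial likelihood is concave, and $H_s$ is uniformly Lipschitz in $\beta$. On the event just described, its Hessian is at most $-c_0tI$ on a fixed ball around $\beta_0$, and its gradient at $\beta_0$ is $O(\sqrt t\log t)$. This proves the rest of (a).

Expanding the score equation gives $\hat\beta_m-\beta_0=\Sigma^{-1/2}M_m/m+O(\Pi/m)$. Also,
\[
S(m,k)=\Sigma^{1/2}(M_{m+k}-M_m)-\sum_{s=m+1}^{m+k}H_s(\beta_0)(\hat\beta_m-\beta_0)+O(k|\hat\beta_m-\beta_0|^2).
\]
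Since $\sqrt t\log t\le\sqrt m\,(t/m)\log m$ for $t\ge m$, these expansions and (a) give (b).

Waiting times for $y_*$ have exponential tails, uniformly in the starting state, which gives the first claim of (c). For the cycle averages, truncate at $\ell_i\le\log^2m$, use $|y_i|\le C\ell_i$, and apply Bernstein's inequality with a union bound over the number of cycles. Inverting the bound for $\sum\ell_i$ gives the bound for $\nu_t$. The same argument applies to the excursions in the pilot, of which there are at least $c_0L$ w.o.p. Replacing $(\beta_0,\Sigma)$ by $(\hat\beta_L,\hat\Sigma_L)$ changes their averages by at most $\Pi L^{-1/2}$, which proves (d). \qed

\subsection{Proofs of Lemma \ref{lem:indep} and Theorem \ref{thm:exact}}\label{app:exact}
We prove the lemma by induction. The case $j=0$ is clear. Suppose it holds for $j-1$, and condition on $\cG_j$ and on the paths of the first $j-1$ steps.

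The statistic $Q_j$ and the external variables of step $j$ are $\cG_{j-1}$-measurable, and $\cG_j\subset\cG_{j-1}$. By the induction hypothesis, $\zeta_{j-1}$ is therefore conditionally $N(0,I)$ and independent of them, and the conditional law of $Q_j$ is its law given $\cG_j$ alone. By Lemma \ref{lem:cycles}, this is the law used to define $f_j$. So $x_j$ has conditional density $f_j$, and $s_j$ has conditional density $g$. The draw in step $j$ then gives $(b_j^1,\dots,b_j^R,\zeta_j)$ the nominal law. That law does not depend on the conditioning variables, which completes the induction.

For the theorem, condition on the pilot, which is $\cG_j$-measurable for every $j$. All the $b_j^a$ are then independent Wiener processes. The factor $\lambda_j^a$ depends only on $b_1^a,\dots,b_{j-1}^a$, and $\tau_j^a$ is a stopping time of $b_j^a$. By scaling and the strong Markov property, the initial path and the first $j$ pieces, continued by an independent Wiener process, form a Wiener process. The total duration tends to infinity, so $B^a$ is a Wiener process. Different indices $a$ use independent paths. Since $\sum_au_au_a^T=I$, the process $B$ is a standard $d$-dimensional Wiener process.

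By (\ref{eq:St}), $\tS$ is continuous, centered and Gaussian. For $x\le x'$, its covariance is
\[
(m+x)(m+x')\Big(\frac1m-\frac1{m+x}\Big)I=x\Big(1+\frac{x'}m\Big)I .
\]
This is the covariance of $\sqrt m\,\{B_1(x/m)-(x/m)B_2(1)\}$. \qed

\subsection{Proof of Lemma \ref{lem:block}}\label{app:block}
We work given $\cG_j$. Write $\nu=\nu_{t_j}$, and let $\ell_*$ be the length of the unfinished cycle. Read backward in time, the cycles are draws $J_1,J_2,\dots$ without replacement from the multiset. The number of cycles completed in block $j$ is the stopping time
\[
T=\min\{i:\ \ell_*+\ell_{J_1}+\dots+\ell_{J_i}\ge L\}\le L<\nu,
\]
and $Q_j=\varepsilon\sum_{i\le T}\hat y_{J_i}$. Let $P_*$ and $\E_*$ refer to $L$ draws with replacement, with $T$ and $Q_j$ defined by the same formulas. Let $F$ be the event that some index is drawn twice. The true law is $P_*(\cdot\,|\,F^c)$, and
\begin{equation}\label{eq:coll}
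P_*(F)\le L^2/\nu\le C\varepsilon^2 .
\end{equation}

\emph{Part (a).} The average of the undrawn $y_i$ is a martingale in the number of draws. Optional stopping at $T$ gives $\E(Q_j^0\,|\,\cG_j)=0$. Moreover,
\begin{equation}\label{eq:Q0}
Q_j^0=\frac{t_j}{\mu(\nu-T)}\ \varepsilon\sum_{i\le T}(y_{J_i}-\bar y_\nu),
\end{equation}
and the first factor is $1+O(\Pi m^{-1/2})$. The vectors $y_i-\bar y_\nu-\hat y_i$ have average zero and norm at most $\Pi m^{-1/2}$. Wald's second identity under $P_*$, together with (\ref{eq:coll}), gives $\E(|Q_j^0-Q_j|^2\,|\,\cG_j)\le\Pi/m\le\Pi\varepsilon^4$.

\emph{The transform of $Q_j$.} Let $z=v+iw\in\mathbb C^d$ with $|z|\le\log^3m$, and extend the dot product bilinearly. Put
\[
\Psi(z)=\tfrac12z\cdot z+\tfrac16\varepsilon\cK(z),\qquad \chi(z)=\E_*\exp\{\varepsilon z\cdot\hat y_{J_1}-\varepsilon^2\Psi(z)\ell_{J_1}\}.
\]
We have $|\hat y_i|+\ell_i\le\Pi$ and $\E_*\hat y_{J_1}=0$. The other moments needed below are within $\Pi m^{-1/2}\le\Pi\varepsilon^3$ of those of $(y_1,\ell_1)$. Taylor's formula gives
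\[
\chi(z)=1+\frac{\varepsilon^2}{2}\big\{\E(z\cdot y_1)^2-\mu\,z\cdot z\big\}+\frac{\varepsilon^3}{6}\big\{\E(z\cdot y_1)^3-3(z\cdot z)\E(\ell_1z\cdot y_1)-\mu\cK(z)\big\}+O(\Pi\varepsilon^4),
\]
where the moments of $(y_1,\ell_1)$ are unconditional. Both braces vanish, so $\chi(z)^T=1+O(\Pi\varepsilon^2)$. Also $\varepsilon^2\sum_{i\le T}\ell_{J_i}=1+O(\Pi\varepsilon^2)$. Hence Wald's exponential martingale, evaluated at $T$, satisfies
\begin{equation}\label{eq:wald}
\chi(z)^{-T}\exp\Big\{z\cdot Q_j-\varepsilon^2\Psi(z)\sum_{i\le T}\ell_{J_i}\Big\}=e^{z\cdot Q_j-\Psi(z)}\big(1+O(\Pi\varepsilon^2)\big)
\end{equation}
for every outcome. The left side has $P_*$-mean one. For real $z$ this gives $\E_*e^{v\cdot Q_j}\le Ce^{|v|^2/2}$. For complex $z$ it then gives $|\E_*e^{z\cdot Q_j}-e^{\Psi(z)}|\le\Pi\varepsilon^2e^{|v|^2/2}$.

To pass to sampling without replacement, use the left side of (\ref{eq:wald}) with $z=v$ as a density with respect to $P_*$. Under the new law, each draw selects any given index with conditional probability at most $2/\nu$. So $F$ has probability $O(\varepsilon^2)$, and $\E_*(e^{v\cdot Q_j};F)\le C\varepsilon^2e^{|v|^2/2}$. With (\ref{eq:coll}), we obtain
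\begin{equation}\label{eq:mgfQ}
\big|\E(e^{z\cdot Q_j}\,|\,\cG_j)-e^{\Psi(z)}\big|\le\Pi\varepsilon^2e^{|v|^2/2},\qquad |z|\le\log^3m .
\end{equation}

\emph{The transform of $\xi$.} Put $z_a=u_a\cdot z$ and $h_a=\frac23\varepsilon\hat\kappa_a$. Conditioning on $b^a(1/2)$ gives
\[
\E e^{z_ab^a(\tau^a)}=\E\exp\{z_ab^a(\tfrac12)+\tfrac12z_a^2(\tau^a-\tfrac12)\}.
\]
Without clipping, the right side equals $\exp\{z_a^2/2+h_az_a^3/4+h_a^2z_a^4/16\}$. Clipping occurs with probability at most $2e^{-c_0\delta^2L}$, and both integrands have $L^2$ norm at most $e^{\Pi}$. Its effect is thus $O(e^{-m^{1/4}})$. Now multiply over $a$. We have $\sum_az_a^2=z\cdot z$ and $\sum_ah_az_a^3/4=\varepsilon\hat\cK(z)/6$, and $|\hat\cK(z)-\cK(z)|\le\Pi\varepsilon$. Therefore
\begin{equation}\label{eq:mgfxi}
\big|\E e^{z\cdot\xi}-e^{\Psi(z)}\big|\le\Pi\varepsilon^2e^{|v|^2/2},\qquad |z|\le\log^3m .
\end{equation}

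\emph{Densities.} Let $\phi$ be the $N(0,(1+\delta^2)I)$ density. For $|x|\le\log^2m$, take $v=x/(1+\delta^2)$. Fourier inversion gives
\[
f_j(x)-g(x)=(2\pi)^{-d}\int e^{-z\cdot x+\delta^2z\cdot z/2}\big\{\E(e^{z\cdot Q_j}\,|\,\cG_j)-\E e^{z\cdot\xi}\big\}\,dw .
\]
For $|w|\le\frac12\log^3m$, use (\ref{eq:mgfQ}) and (\ref{eq:mgfxi}). For larger $|w|$, the brace is at most $Ce^{|v|^2/2}$, and the integral of $e^{-\delta^2|w|^2/2}$ is negligible. Hence
\begin{equation}\label{eq:dens}
|f_j(x)-g(x)|\le\Pi\varepsilon^2\phi(x),\qquad |x|\le\log^2m .
\end{equation}

The increments of the $b^a$ over $[1/2,3/4]$ give $\xi$ an independent $N(0,I/4)$ summand. So $\xi$ has a density $g_0$, and $|\E e^{z\cdot\xi}|\le e^{-|w|^2/8}\E e^{v\cdot\xi}$. Let $\phi_0$ be the $N(0,I)$ density. The same inversion, comparing (\ref{eq:mgfxi}) with $e^{z\cdot z/2}$, gives
\begin{equation}\label{eq:ratio}
g/\phi=1+O(\Pi\varepsilon),\qquad g_0/\phi_0=1+O(\Pi\varepsilon)\qquad\text{on }\{|x|\le\log^2m\}.
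\end{equation}

\emph{Part (b).} The densities $f_j$, $g$ and $\phi$ have bounded exponential moments. So their masses and second moments outside the ball $\{|x|\le\log^2m\}$ are negligible. Replace $f_j$ and $g$ by $\phi$ outside this ball, and add negligible multiples of $\phi$ to restore total mass one. Call the results $\tilde f$ and $\tilde g$. Then $\cW(f_j,\tilde f)$ and $\cW(g,\tilde g)$ are negligible. By (\ref{eq:dens}) and (\ref{eq:ratio}), $\tilde g\ge\phi/2$ and $|\tilde f-\tilde g|\le\Pi\varepsilon^2\phi$ on all of $\R^d$. Leave the common mass $\tilde g-\phi/2$ in place and apply Talagrand's inequality to the rest:
\[
\cW^2(\tilde f,\tilde g)\le\tfrac12\cW^2\big(\phi+2(\tilde f-\tilde g),\,\phi\big)\le C\int(\tilde f-\tilde g)^2/\phi\le\Pi\varepsilon^4 .
\]

\emph{Part (c).} The conditional density at a point $x$ is $\phi_0(x)g_0(s-\delta x)/g(s)$. For $|x|\le1$ and $|s|\le1/\delta$, (\ref{eq:ratio}) bounds it below by $c_0\exp\{-\delta|s|-\delta^2|s|^2/2\}\ge c_0e^{-3/2}$. \qed

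\subsection{Proof of Theorem \ref{thm:close}}\label{app:close}
In Steps 1 and 2, $j$ ranges over $j\le m^2/L$. There are polynomially many such indices, so union bounds preserve overwhelming probability.

\emph{Step 1: the transport errors.} Put $e_j=Q_j^0+\delta\zeta_{j-1}-s_j$. Then
\begin{equation}\label{eq:tele}
\sum_{i\le j}(Q_i^0-\xi_i)=\sum_{i\le j}e_i+\delta(\zeta_j-\zeta_0).
\end{equation}
If $\cS_{t_j}$ is regular, Lemmas \ref{lem:indep} and \ref{lem:block} give
\begin{equation}\label{eq:ej}
\E(e_j\,|\,\cG_j)=0,\qquad \E(|e_j|^2\,|\,\cG_j)\le v_m:=\Pi\varepsilon^4 .
\end{equation}
W.o.p.\ all the summaries are regular and all $|e_j|$ are at most some $h_m=\Pi\ge1$. Indeed, $Q_j^0$ is bounded through (\ref{eq:Q0}) and Lemma \ref{lem:est}(a),(c), while $\zeta_{j-1}$ and $s_j$ are uniformly sub-Gaussian.

The $e_j$ are not reverse martingale differences, because they are linked through the $\zeta_j$. We remove this link by splitting. The joint law of the data and the output does not depend on how the draw in step $j$ is implemented. By Lemma \ref{lem:block}(c), we may implement it with an external coin of fixed success probability $c_0$ and an external uniform point $\zeta_j^*$ of the unit ball. We do so in such a way that $\zeta_j=\zeta_j^*$ whenever the coin succeeds, $|s_j|\le1/\delta$, and $\hat\cK$ satisfies its bound. We also add an unused vector $\zeta_j'\sim N(0,I)$ to the external variables of step $j$.

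Let $r=\lceil\log^2m\rceil$. For $j>r$, rerun steps $j-r+1,\dots,j$ with the same data and external variables, but start from $\zeta'_{j-r}$ in place of $\zeta_{j-r}$. Let $e_j'$ be the resulting value of $e_j$. It is $\cG_{j-r-1}$-measurable. The induction of Lemma \ref{lem:indep} applies to the rerun, so $e_j'$ satisfies (\ref{eq:ej}).

In both runs, each $s_i$ has density $g$ given the pilot, so $|s_i|\le1/\delta$ w.o.p. Also w.o.p., a coin succeeds at one of the steps $j-r+1,\dots,j-1$. After that step the two runs agree. Thus $e_j'=e_j$ for all $j>r$, w.o.p.

Let $e_j''=e_j'$ if $\cS_{t_j}$ is regular and $|e_j'|\le h_m$, and let $e_j''=0$ otherwise. By (\ref{eq:ej}), $|\E(e_j''\,|\,\cG_j)|\le v_m$. Along each residue class modulo $r+1$, read in decreasing order, the variables $e_j''-\E(e_j''\,|\,\cG_j)$ are martingale differences. They are bounded by $2h_m$ and have conditional variances at most $v_m$. By Freedman's inequality, their sum over the indices of one class up to $j$ is at most $C(\sqrt{jv_m}+h_m)\log^2m$, w.o.p. Add the $r+1$ classes, the conditional means, and the first $r$ terms. By (\ref{eq:tele}), w.o.p.,
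\begin{equation}\label{eq:step1}
\Big|\sum_{i\le j}(Q_i^0-\xi_i)\Big|\le\Pi\,(1+j\varepsilon^4).
\end{equation}

\emph{Step 2: the clocks.} Condition on a pilot for which Lemma \ref{lem:est}(d) holds. Up to and including the first $j$ with $|o_j^a|>1/\delta$, (\ref{eq:clock}) gives
\[
o_j^a=\sum_{i\le j}(1-\eta)^{j-i}\lambda_i^a(\tau_i^a-1).
\]
Given the earlier paths, $\tau_i^a-1$ is symmetric and sub-Gaussian with variance parameter $C\varepsilon^2$. The sum on the right is therefore sub-Gaussian with parameter $C\varepsilon^2/\eta\le C$. Since $1/\delta\ge\log m$, w.o.p.\ the second case of (\ref{eq:clock}) never occurs, and $|\lambda_j^a-1|\le\eta/\delta\le\Pi\varepsilon^2$.

The sum $\sum_{i\le j}(\sqrt{\lambda_i^a}-1)\,b_i^a(\tau_i^a)\,1\{|o_{i-1}^a|\le1/\delta\}$ is a martingale with sub-Gaussian increments, and it is at most $\Pi\varepsilon^2\sqrt j$ w.o.p. The $j$th piece ends within $3+2/\delta$ of time $j$. W.o.p.\ the Wiener process $B^a$ oscillates by at most $\Pi$ on every interval of that length in $[0,2m^2]$. Hence, w.o.p.,
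\[
\Big|\varepsilon B(x)-\sum_{i\le j}\xi_i\Big|\le\Pi\,(1+j\varepsilon^4),\qquad jL\le x<(j+1)L .
\]
Put $V(x)=\sqrt L\sum_{i\le x/L}Q_i^0$. Since $j\varepsilon^4\le x/m$, the last display and (\ref{eq:step1}) give
\begin{equation}\label{eq:step2}
|B(x)-V(x)|\le\Pi\,m^{1/6}(1+x/m),\qquad 0\le x\le m^2 .
\end{equation}

\emph{Step 3: the scores.} Let $k\le m^2$ and $j=\lfloor k/L\rfloor$. By the definition of $Q_i^0$,
\[
\int_{(0,k]}\frac{dV(x)}{m+x}=\frac{\bar y_{\nu_{t_j}}-\bar y_{\nu_m}}{\mu}.
\]
By (\ref{eq:step2}) and integration by parts, this differs from $\tS(m,k)/(m+k)$ by at most $\Pi m^{-5/6}$.

For $t_j\le t<t_{j+1}$, Lemma \ref{lem:est}(a),(c) gives $M_t=\nu_{t_j}\bar y_{\nu_{t_j}}+O(\Pi\sqrt L)$. The error comes from the initial segment and from the observations after the last counted cycle. Both $|\bar y_{\nu_{t_j}}|$ and $|\nu_{t_j}/t-1/\mu|$ are at most $\Pi m^{-1/2}$. So $|M_t/t-\bar y_{\nu_{t_j}}/\mu|\le\Pi m^{-5/6}$, and
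\begin{equation}\label{eq:step3}
\Big|\frac{\tS(m,k)}{m+k}-\frac{M_{m+k}}{m+k}+\frac{M_m}{m}\Big|\le\Pi m^{-5/6}.
\end{equation}

For $k\ge m^2$, we have $|M_{m+k}|/(m+k)\le\Pi/m$. Beyond $x=m^2$, the Gaussian martingale $\tS(m,x)/(m+x)$ has remaining variance at most $m^{-2}$ in each coordinate, so it oscillates by at most $\Pi/m$ w.o.p. Thus (\ref{eq:step3}) holds for all $k$. Multiplying by $m+k$ and applying Lemma \ref{lem:est}(b) completes the proof. \qed

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}
Assumption \ref{A3} gives $|\omega(m,k)|\le Cm^{\gamma-1/2}(1+k/m)^{-1}\min(k,m)^{-\gamma}$. For $k\ge m^{1/3}$, apply Theorem \ref{thm:close}. For $k<m^{1/3}$, both processes are at most $\Pi\sqrt k$ w.o.p., by Theorem \ref{thm:exact} and Lemma \ref{lem:est}. In either range the weighted difference is at most $\Pi m^{\gamma-1/2}m^{(1/2-\gamma)/3}=\Pi m^{-(1-2\gamma)/3}$.

Almost surely, $\rho(s)(B_1(s)-sB_2(1))$ is continuous and bounded on $(0,\infty)$. So the supremum of any norm of it over the grid $s=k/m\le N$ converges to the supremum over $0<s\le N$. Now (\ref{eq:LA}) follows from Theorem \ref{thm:exact} and $\hat\Sigma_m\to\Sigma$. \qed

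\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\emph{The skewness.} Fix $u\in\R^d$. Put $\varrho_t=u\cdot G_t(\beta_0)$ and $v(y)=\E(\varrho_1^2\,|\,Y_0=y)$. The martingale property gives
\[
\E\Big(\sum_{s\le t}\varrho_s\Big)^3=\sum_{s\le t}\E\varrho_s^3+3\sum_{s<s'\le t}\E\varrho_s\varrho_{s'}^2 .
\]
Let $\bm P$ be the transition matrix of $Y$, and let $\bar v$ be the stationary mean of $v$. By geometric ergodicity, the display divided by $t$ converges, uniformly in the initial state, to the stationary expectation of
\[
\varrho_1^3+3\varrho_1\sum_{i\ge0}(\bm P^iv-\bar v)(Y_1).
\]
The covariates are bounded, so $\bm P$, its stationary law and its fundamental matrix are real analytic in $\beta_0\in\R^d$. The limit is therefore real analytic too. At $\beta_0=0$, the counts are i.i.d.\ $\mathrm{Bin}(n,1/2)$. If $u\cdot Z_{t-1}=1+X_{t-1}-n/2$, the limit there equals $6(n/4)^2\ne0$. For this $u$ it thus vanishes only on a null set. Taking $\theta=\Sigma^{1/2}u$ proves the first statement.

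\emph{Set-up.} Fix a unit vector $\theta$ with $\kappa=\kappa(\theta)\ne0$. Put $r=c_1m^{1/6}$, and suppose that the probability in the theorem is at most $m^{-2}$. Define
\[
A_k=\theta\cdot S'(k),\qquad U_k=\theta\cdot(M_{m+k}-M_m),\qquad h=\theta\cdot M_m/m,\qquad D_k=A_k-U_k+kh .
\]
All four have mean zero. Let $\mathcal H_k$ be generated by the first $m+k$ observations and all the external randomization. Then $A$ and $D$ are adapted, $U$ is a martingale, and $h$ is $\mathcal H_0$-measurable with $\|h\|_3\le Cm^{-1/2}$.

By Lemma \ref{lem:est}(b), $|D_k|\le r+\Pi$ outside an event of probability at most $2m^{-2}$. Also $\|D_k\|_{12}\le C\sqrt m$. H\"older's inequality gives $\|D_k\|_3\le2r$ for all $k\le Nm$.

Let $b=\lceil Kr^4\rceil$, $k_0=\lfloor Nm/2\rfloor$ and $J=\lfloor k_0/b\rfloor$, where the constant $K$ is chosen below. The constants $C$ in the rest of the proof do not depend on $K$ or $c_1$. For $i\le J$, let $a_i$, $w_i$ and $d_i$ be the increments of $A$, $U$ and $D$ over $((i-1)b,ib]$. Thus $a_i=w_i-bh+d_i$. Put $F_i=a_i^2-\E a_i^2$. We have
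\[
\E(w_i^2\,|\,\mathcal H_{(i-1)b})=b+O(1),\qquad \E w_i^3=\kappa b+o(b),\qquad \|w_i\|_3+\|a_i\|_3+\|bh\|_3\le C\sqrt b .
\]

\emph{Each block leaves a trace in $D$.} Since $b=O(m^{2/3})$, expanding the cube gives $\E(w_i-bh)^3=\kappa b+o(b)$. On the other hand, $a_i$ is centered Gaussian and $\E d_i=0$, so
\[
\E(a_i-d_i)^3=-3\E F_id_i+O(\sqrt b\,r^2+r^3).
\]
The two cubes are equal. Next, expand $a_i^2=(w_i-bh+d_i)^2$ and condition on $\mathcal H_{(i-1)b}$. This gives
\[
|\E F_iD_{(i-1)b}|\le C\big(r+b^2r/m+\sqrt b\,r^2+r^3\big).
\]
Here $\sqrt b\,r^2\le b/\sqrt K$, and the other terms are $o(b)$. Fix $K$ large enough, independently of $c_1$. Then, for large $m$ and all $i\le J$,
\begin{equation}\label{eq:trace}
|\E F_iD_{ib}+\kappa b/3|\le|\kappa|b/6 .
\end{equation}

\emph{The traces persist.} Let $k\ge ib$. Then $\E F_i(A_k-A_{ib})=0$, because it is an odd moment of a centered Gaussian vector. Also $\E F_i(U_k-U_{ib})=0$, because $S'$ is online and so $F_i$ is $\mathcal H_{ib}$-measurable. Hence $\E F_iD_k$ is an affine function of $k\ge ib$, and
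\[
\E F_iD_{ib}=(2-ib/k_0)\,\E F_iD_{k_0}-(1-ib/k_0)\,\E F_iD_{2k_0}.
\]
The Gaussian law of $A$ gives $\mathrm{Cov}(F_i,F_{i'})=2(b\,1\{i=i'\}+b^2/m)^2$. So a combination of the $F_i$ with coefficients in $[0,2]$ has $L^2$ norm at most $Cb\sqrt J$. Sum (\ref{eq:trace}) over $i$ and apply the Cauchy--Schwarz inequality:
\[
|\kappa|\,bJ/6\le Cb\sqrt J\,r .
\]
Thus $J\le Cr^2$, which gives $m\le CKr^6=CKc_1^6m$. This is false if $c_1$ is small enough. \qed

\subsection{Proof of Theorem \ref{thm:power}}\label{app:power}
\emph{Part (a).} Under the null hypothesis, the likelihood ratio of one observation has conditional second moment at most $1+C|\beta_1-\beta_0|^2$. The likelihood ratio of the first $m+\lceil Nm\rceil$ observations thus has a bounded second moment. By the Cauchy--Schwarz inequality, events of negligible or vanishing null probability keep that property under the alternative. Under the null hypothesis, the two test statistics differ by $o_P(1)$, by Section \ref{app:cor}. Part (a) follows.

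\emph{Part (b).} Let $\Delta$ be the mean of $\Sigma^{-1/2}G_t(\beta_0)$ under the stationary law with parameter $\beta_1$. Then $\Delta\ne0$, since
\[
(\beta_1-\beta_0)^T\Sigma^{1/2}\Delta=n\,\E_{\beta_1}\big[(\beta_1-\beta_0)^TZ_{t-1}\,(\pi_t(\beta_1)-\pi_t(\beta_0))\big]>0 .
\]
Put $j_0=\lceil k^*/L\rceil$, $J=\lceil K\sqrt m/L\rceil$, $j_1=j_0+J$ and $h=JL$. Sums without limits run over $j_0<j\le j_1$. The constants $C$ and $c_0$ do not depend on $K$. All bounds below hold with probability tending to one, uniformly in these $j$.

\emph{The inputs.} Only $O(\sqrt m)$ observations up to time $t_{j_1}$ follow the new parameter. The arguments of Section \ref{app:est} therefore give $\hat\beta_{t_j}\to\beta_0$, $\hat\Sigma_{t_j}\to\Sigma$, $\nu_{t_j}\ge c_0m$, cycle lengths at most $\log^2m$, and
\begin{equation}\label{eq:drift}
Q_j=\sqrt L\,(\Delta+o(1)).
\end{equation}
The average of $e^{c_0\ell_i}$ over the completed cycles is bounded, by the law of large numbers for the old cycles and Markov's inequality for the new ones. In the notation of Section \ref{app:block}, it follows that $\E_*e^{u\cdot\hat y_{J_1}}\le e^{C|u|^2}$ for $|u|\le c_0$. We also have $T\le L$, and $|Q_j|\le C\sqrt L$ for every sequence of draws. Chernoff's bound and (\ref{eq:coll}) now give
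\begin{equation}\label{eq:tail}
\int_{|x|\ge r}f_j(x)\,dx\le Ce^{-c_0r^2},\qquad r\ge0 .
\end{equation}
Since $\xi$ has covariance $I$ and an independent $N(0,I/4)$ summand,
\begin{equation}\label{eq:glow}
g_0\le C,\qquad g(s)\ge c_0e^{-C|s|^2}.
\end{equation}

\emph{Growth of the transport map.} Write $T_j=\nabla\psi$, and normalize the convex conjugate so that $\psi^*(0)=0$. The function $\psi^*$ is finite, and its gradient maps $g$ to $f_j$. Let $x\ne0$ be a subgradient of $\psi^*$ at $s$. For $s'$ in the unit ball around $s+2x/|x|$, monotonicity gives
\[
3|\nabla\psi^*(s')|\ge\nabla\psi^*(s')\cdot(s'-s)\ge x\cdot(s'-s)\ge|x| .
\]
So the $g$-mass of this ball is at most the $f_j$-mass of $\{|x'|\ge|x|/3\}$. By (\ref{eq:tail}) and (\ref{eq:glow}), $|x|\le C(1+|s|)$. It follows that $-C|s|\le\psi^*(s)\le C(1+|s|^2)$, and hence that $\psi(x)\ge c_0|x|^2-C$. Therefore
\begin{equation}\label{eq:grow}
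s_j\cdot x_j=\psi(x_j)+\psi^*(s_j)\ge c_0|x_j|^2-C-C|s_j| .
\end{equation}

\emph{Size of the outputs.} Let $\mathcal E=\sum_{j_0-J<j\le j_1}\sum_a\sup_s|b_j^a(s)|^2$. Under the null hypothesis, Lemma \ref{lem:indep} gives $\E e^{c_0\mathcal E}\le C^J$. The likelihood ratio up to time $t_{j_1}$ is at most $e^{Ch}$. So $\mathcal E\le Ch$ under the alternative, for a larger constant $C$.

By (\ref{eq:glow}), the conditional density of $\zeta_j$ given $s_j$ is at most $Ce^{C|s_j|^2}\phi_0$. Hence $|\zeta_j|^2\le C|s_j|^2+\log^2m$ for $j_0\le j\le j_1$. Since $s_j=\xi_j+\delta\zeta_j$ and $\delta\to0$, we conclude that
\[
\sum\big(|\zeta_{j-1}|^2+|\zeta_j|^2+|s_j|^2\big)\le Ch .
\]
With (\ref{eq:drift}), this gives $\sum|x_j-\sqrt L\Delta|^2=o(h)$. Sum (\ref{eq:grow}) over $j$, and use the Cauchy--Schwarz inequality to replace $x_j$ by $\sqrt L\Delta$ and $s_j$ by $\xi_j$. The result is
\[
\sqrt L\,\Delta\cdot\sum\xi_j\ge c_0h|\Delta|^2-o(h).
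\]

\emph{The alarm.} We always have $|\lambda_j^a-1|\le\delta/2$, and at most $C/\delta$ pieces lie between time $j$ and the end of the $j$th piece. Hence
\[
\Big|B(j_1L)-B(j_0L)-\sqrt L\sum\xi_j\Big|\le C\sqrt L\,\big(\delta^{-1/2}+\delta\sqrt J\big)\sqrt{\mathcal E}=o(h).
\]
So $|B(j_1L)-B(j_0L)|\ge c_0K\sqrt m$.

If no alarm has occurred by $k=j_1L$, then $|\tS(m,x)|\le C\sqrt m$ on $[j_0L,j_1L]$, because $\rho(\vartheta)\ne0$. By (\ref{eq:St}), $dB=d\tS-\tS\,dx/(m+x)$, and so $|B(j_1L)-B(j_0L)|\le C\sqrt m$. This is a contradiction when $K$ is large. Since $j_1L\le k^*+(K+1)\sqrt m$, the proof is complete. \qed

\begin{thebibliography}{99}\small
\bibitem{LA} Y. Liu and B. Andrews, ``Sequential change-point detection for binomial time series,'' arXiv:2402.17274, 2024.
\bibitem{CSW} C.-S. J. Chu, M. Stinchcombe, and H. White, ``Monitoring structural change,'' \emph{Econometrica}, vol. 64, 1996.
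\bibitem{HHKS} L. Horv\'ath, M. Hu\v{s}kov\'a, P. Kokoszka, and J. Steinebach, ``Monitoring changes in linear models,'' \emph{J. Statist. Plann. Inference}, vol. 126, 2004.
\bibitem{KT} C. Kirch and J. Tadjuidje Kamgaing, ``On the use of estimating functions in monitoring time series for change points,'' \emph{J. Statist. Plann. Inference}, vol. 161, 2015.
\bibitem{KW} C. Kirch and S. Weber, ``Modified sequential change point procedures based on estimating functions,'' \emph{Electron. J. Stat.}, vol. 12, 2018.
\bibitem{GKD} J. G\"osmann, T. Kley, and H. Dette, ``A new approach for open-end sequential change point monitoring,'' \emph{J. Time Series Anal.}, vol. 42, 2021.
\bibitem{DK} M. L. Diop and W. Kengne, ``Poisson QMLE for change-point detection in general integer-valued time series models,'' arXiv:2007.13858, 2020.
\bibitem{BK} P. Bastian and T. Kutta, ``TWIN: Two window inspection for online change point detection,'' arXiv:2510.11348, 2025.
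\bibitem{Kirch} C. Kirch, ``Bootstrapping sequential change-point tests,'' \emph{Sequential Anal.}, vol. 27, 2008.
\bibitem{HK} M. Hu\v{s}kov\'a and C. Kirch, ``Bootstrapping sequential change-point tests for linear regression,'' \emph{Metrika}, vol. 75, 2012.
\bibitem{Siegmund} D. Siegmund, ``Corrected diffusion approximations in certain random walk problems,'' \emph{Adv. Appl. Probab.}, vol. 11, 1979.
\bibitem{Fuh} C.-D. Fuh, ``Uniform Markov renewal theory and ruin probabilities in Markov random walks,'' \emph{Ann. Appl. Probab.}, vol. 14, 2004.
\bibitem{GM} E. Gobet and S. Menozzi, ``Stopped diffusion processes: boundary corrections and overshoot,'' \emph{Stochastic Process. Appl.}, vol. 120, 2010.
\bibitem{BDE} R. L. Brown, J. Durbin, and J. M. Evans, ``Techniques for testing the constancy of regression relationships over time,'' \emph{J. R. Stat. Soc. B}, vol. 37, 1975.
\bibitem{OQ} F. J. O'Reilly and C. P. Quesenberry, ``The conditional probability integral transformation and applications to obtain composite chi-square goodness-of-fit tests,'' \emph{Ann. Statist.}, vol. 1, 1973.
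\bibitem{VGS} V. Vovk, A. Gammerman, and G. Shafer, \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{BR} S. Bhattacharyya and A. Ramdas, ``Optimal distribution-free sequential change detection with conformal martingales,'' arXiv:2609.27179, 2026.
\bibitem{SR} A. Saha and A. Ramdas, ``Non-partitioned e-detectors for nonparametric sequential change detection,'' arXiv:2607.28322, 2026.
\bibitem{Strassen} V. Strassen, ``Almost sure behavior of sums of independent random variables and martingales,'' \emph{Proc. Fifth Berkeley Symp.}, vol. 2, 1967.
\bibitem{Kiefer} J. Kiefer, ``On the deviations in the Skorokhod--Strassen approximation scheme,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 13, 1969.
\bibitem{KMT} J. Koml\'os, P. Major, and G. Tusn\'ady, ``An approximation of partial sums of independent RV's, and the sample DF. I,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 32, 1975.
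\bibitem{DF} P. Diaconis and D. Freedman, ``De Finetti's theorem for Markov chains,'' \emph{Ann. Probab.}, vol. 8, 1980.
\bibitem{CGHH} V. Chernozhukov, A. Galichon, M. Hallin, and M. Henry, ``Monge--Kantorovich depth, quantiles, ranks and signs,'' \emph{Ann. Statist.}, vol. 45, 2017.
\bibitem{Nummelin} E. Nummelin, ``A splitting technique for Harris recurrent Markov chains,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 43, 1978.
\bibitem{CF} M. Colombo and M. Fathi, ``Bounds on optimal transport maps onto log-concave measures,'' \emph{J. Differential Equations}, vol. 271, 2021.
\bibitem{Brenier} Y. Brenier, ``Polar factorization and monotone rearrangement of vector-valued functions,'' \emph{Comm. Pure Appl. Math.}, vol. 44, 1991.
\bibitem{Villani} C. Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{Freedman} D. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol. 3, 1975.
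\bibitem{Talagrand} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.
\end{thebibliography}
\end{document}
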